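# FACETS OF THE KNAPSACK POLYTOPE WITH BOUNDED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

For every positive integer $q$, we characterize the nontrivial facets of the 0–1 knapsack polytope whose coefficients lie in $\{0,1,\dots,q\}$. Each of them is obtained by explicit formulas from an inequality in $O(q\log^2 2q)$ variables and a set of variables fixed at one. The bound on the number of variables is best possible up to the logarithmic factors. For fixed $q$ and integer data, we give a procedure that lists all these facets with polynomial delay, possibly in exponential space. Balas's conditions for facets with coefficients 0 or 1 are those given by an inequality in two variables.

## 1. Introduction: Covers and facets with small coefficients

Let $N=\{1,\dots,n\}$ with $n\ge2$, let $a_0\ge a_1\ge\dots\ge a_n>0$, and let

$$P=\operatorname{conv}\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\le a_0\Big\}.$$

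This polytope has dimension $n$. We identify sets with their incidence vectors and write $a(X)=\sum_{j\in X}a_j$, and likewise for other vectors. A set $X$ is *feasible* if its *weight* $a(X)$ is at most $a_0$, and is a *cover* otherwise.

A facet of $P$ is *nontrivial* if it is not given by $x_j\ge0$ or $x_j\le 1$. Every nontrivial facet is defined by an inequality

$$\sum_{j\in N}\pi_jx_j\le\pi_0 \tag{1}$$

with nonnegative integer coefficients, at least two of the $\pi_j$, $j\in N$, being positive. We call $\pi(X)$ the *value* of $X$. We denote by $\mathcal F_q$ the family of nontrivial facets that can be so written with $\pi_j\le q$ for all $j\in N$. The right-hand side is not restricted.

Balas [2, Theorem 1], Hammer, Johnson and Peled [11], and Wolsey [21] determined $\mathcal F_1$. Let $S$ be a minimal cover, let $j_1,j_2$ be its two heaviest items, with $a_{j_1}\ge a_{j_2}$, and put $M=S\cup\{j:a_j\ge a_{j_1}\}$. The cover $S$ is *strong* if $(S-\{j_1\})\cup\{j\}$ is feasible for all $j\notin M$. Then $\mathcal F_1$ consists of the inequalities $x(M)\le|S|-1$ for which $S$ is strong and $(S-\{j_1,j_2\})\cup\{1\}$ is feasible. Balas also gave a sufficient condition for certain liftings of $x(S)\le|S|-1$ with larger coefficients to define facets. His procedure generates both classes by examining every strong cover.

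Later work has extended these results in three directions.

- *Lifted covers.* Balas and Zemel [3] described all facets obtained by lifting a minimal cover inequality. Their computation is studied in [9, 13, 14, 19, 23]. These facets do not exhaust $\mathcal F_2$ (Example 2).
- *Recognition.* Chen and Zhu [8] proved that facet recognition for $P$ is $D^p$-complete. They also showed that a *given* inequality with $K$ distinct positive coefficients can be tested in time $n^{K+O(1)}$. Applied to each candidate for $\mathcal F_q$, this test is run about $(q+1)^n$ times.
- *Complete lists.* All facets are known for special weights [20]. They can be computed from master problems for small $a_0$ [12], or by general methods for 0–1 polytopes [5].

Here we extend both the characterization and the procedure to all of $\mathcal F_q$, for arbitrary weights. Put

$$\Lambda=1+\lfloor\log_2q\rfloor,\qquad \kappa_0=\min\{q^2,\,20q\Lambda^2\},\qquad \kappa=8\kappa_0+1 .$$

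Theorem 1 gives a necessary and sufficient condition for membership in $\mathcal F_q$, in which at most $\kappa$ items take over the role of $j_1$ and $j_2$. It implies that $|\mathcal F_q|=O(2^nn^{\kappa})$ for fixed $q$. Proposition 1 shows that, for $q\ge15$, no number below $\lfloor q/3\rfloor-2$ can replace $\kappa$ in either statement. Theorem 2 lists $\mathcal F_q$ with polynomial delay for every fixed $q$. We know of no earlier algorithm for this task whose running time is polynomial in the input and the output, even for $q=1$. The examination of all strong covers does not have this property (Example 3).

## 2. A characterization of the facets with coefficients at most $q$

Let $C\subseteq N$, let $p\in\{0,\dots,q\}^C$, and let $p_0$ be an integer with $0<p_0<p(C)$. For integers $t$ define

$$w(t)=\min\{a(X):X\subseteq C,\ p(X)=t\},$$

with $\min\emptyset=\infty$. Let $\rho^+=\min_{t>p_0}w(t)$. Let $\rho^-$ be the least $\rho$ for which there are $|C|$ affinely independent sets $X\subseteq C$ with $p(X)=p_0$ and $a(X)\le\rho$.

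We call $(C,p,p_0)$ a *seed* if $\rho^-<\rho^+$. For a seed and $h=0,\dots,q$, define

$$\ell_h=\max\{w(t+h)-w(t):\ t\le p_0,\ w(t)<\infty\},$$

$$u_h=\min\{w(t)-w(t-h):\ t>p_0,\ w(t)<\infty\}.$$

The values $\ell_h=\infty$ and $u_h=-\infty$ may occur, and $\ell_0=u_0=0$. All these numbers depend only on the seed and on the weights of the items in $C$.

Two lemmas are needed. The first is classical (cf. Lambert [16]).

**Lemma 1.** *Let $A$ and $B$ be sets of items with values $\pi_j\in\{1,\dots,q\}$, such that $|A|\ge q$ and $\pi(A)\le\pi(B)$. Then $\pi(A')=\pi(B')$ for some nonempty $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\le q$.*

**Proof.** Order both sets, and let $0=s_0<s_1<\dots<s_q$ be the first partial sums of $A$. Let $t_i$ be the largest partial sum of $B$, zero included, that does not exceed $s_i$. Since $s_i\le\pi(B)$, we have $0\le s_i-t_i\le q-1$. Two of these $q+1$ differences coincide, so $s_k-s_i=t_k-t_i$ for some $i<k$. ∎

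The second lemma is modelled on the proximity arguments used in fast knapsack algorithms [6, 7, 15], in particular on Jin's partition of items by rank [15]. It uses the following case of a theorem of Hamidoune [10] (see also [17, Theorem 7]).

(H) *Let $d,h$ be positive integers. Any set of at least $h/d$ residues modulo $h$ contains a nonempty sequence of length at most $d$, repetitions allowed, with sum $0$ modulo $h$.*

**Lemma 2.** *Let $G$ be a finite set of items with values $\pi_j\in\{1,\dots,q\}$ and real costs $c_j$. There is a set $K\subseteq G$ with $|K|\le\kappa_0$ and the following property. For each $A\subseteq K$ with $|A|<q$ and each $j\in G-K$, some $A'\subseteq K$ satisfies*

$$\pi(A')=\pi(A)+\pi_j,\qquad c(A')\le c(A)+c_j. \tag{2}$$

**Proof.** Let *class $h$* consist of the items of value $h$, in order of nondecreasing cost, and let $c_{h,i}$ be the cost of its $i$th item. If $K$ consists of the first $q$ items of every class, then $j$ can be replaced by an item of $K-A$ from the same class. This gives the bound $q^2$.

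For the other bound, divide $\{1,\dots,q\}$ into the $\Lambda$ *bands* $[2^i,2^{i+1})$. Call the $\Lambda$ powers of two not exceeding $q$ *scales*. For each band and each scale $\mu$, consider the classes $g$ in that band with at least $\mu$ items. *Select* the $\lceil4q/\mu\rceil$ of them with the smallest ratios $c_{g,\mu}/g$, or all of them if there are fewer. Put into $K$ the first $4\mu$ items of each selected class, or the whole class if it is smaller. Then $|K|\le20q\Lambda^2$, and $K$ meets each class in an initial segment.

Let $A$ and $j$ be given, and put $h=\pi_j$. If $K-A$ contains an item of class $h$, use it in place of $j$. Suppose it contains none.

Class $h$ is selected at scale 1. Let $\nu$ be the largest scale at which it is selected, and put $\mu=2\nu$. Since $j\notin K$, the first $2\mu$ items of class $h$ lie in $K$, hence in $A$, and $j$ comes after them. Thus $2\mu<q$, so $\mu$ is a scale. As $h$ is not selected at this scale, $\lceil4q/\mu\rceil$ other classes $g$ of its band are selected, and they satisfy

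$$c_{g,\mu}/g\le\theta:=c_{h,\mu}/h .$$

Fewer than $2q/\mu$ of these classes have more than $\mu/2$ items in $A$. So at least $2q/\mu\ge h/(\mu/2)$ of them have at least $\mu/2$ of their first $\mu$ items in $K-A$. Their values are distinct modulo $h$ and less than $2h$, because they lie in the band of $h$.

Apply (H) with $d=\mu/2$. It gives a nonempty set $U\subseteq K-A$ of at most $\mu/2$ of these items, with $\pi(U)=sh$ for an integer $s$. We have $1\le s<\mu$ and $c(U)\le\theta sh$.

Let $U'$ consist of $j$ and $s-1$ items of class $h$ in positions $\mu+1,\dots,2\mu$. Then $\pi(U')=sh$ and $c(U')\ge\theta sh$. Hence $A'=((A\cup\{j\})-U')\cup U$ satisfies (2). ∎

We can now state the characterization. Its sufficiency part is a two-sided form of the argument behind sequence-independent lifting [9, 22]. The main point is that a small seed always exists.

**Theorem 1.** *Let $\pi\in\{0,\dots,q\}^N$ have at least two positive entries. Then (1) defines a facet of $P$ if and only if there are a seed $(C,p,p_0)$ and a set $I\subseteq N-C$ such that $p=\pi|_C$, $\pi_0=p_0+\pi(I)$, and the number $r=a_0-a(I)$ satisfies*

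$(\alpha)\quad \rho^-\le r<\rho^+$;

$(\beta)\quad \ell_{\pi_j}\le a_j\le r-w(p_0-\pi_j)$ *for all* $j\in N-C-I$;

$(\gamma)\quad w(p_0+\pi_j)-r\le a_j\le u_{\pi_j}$ *for all* $j\in I$.

*The seed can always be chosen with $1\in C$ and $|C|\le\kappa$. Moreover, given a seed, a number $r<\rho^+$ and an item $j$, at most one value of $\pi_j$ satisfies the inequalities in $(\beta)$, and at most one satisfies those in $(\gamma)$.*

**Proof.** Call a set *tight* if it is feasible and has value $\pi_0$.

(a) *Sufficiency.* Put $O=N-C-I$, and suppose that a feasible set $X$ violates (1). Then $t=p(X\cap C)$, $A=X\cap O$ and $B=I-X$ satisfy

$$w(t)+a(A)-a(B)\le r,\qquad t+\pi(A)-\pi(B)>p_0. \tag{3}$$

Among all solutions of (3) with $A\subseteq O$ and $B\subseteq I$, take one with $|A|+|B|$ minimum.

If $t\le p_0$, the second inequality shows that $A$ contains an item $j$. By $(\beta)$ we have $w(t+\pi_j)\le w(t)+a_j$, so $(t+\pi_j,A-\{j\},B)$ also solves (3).

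If $t>p_0$, then $w(t)>r$, and the first inequality shows that $B$ contains an item $j$. By $(\gamma)$ we have $w(t-\pi_j)\le w(t)-a_j$, so $(t-\pi_j,A,B-\{j\})$ also solves (3).

Both cases contradict minimality. Hence (1) is valid.

By $(\alpha)$ there are $|C|$ affinely independent tight sets of the form $X\cup I$ with $X\subseteq C$. For each $j\in O$, condition $(\beta)$ gives a tight set $X_j\cup I\cup\{j\}$ with $X_j\subseteq C$. For each $j\in I$, condition $(\gamma)$ gives a tight set $X_j\cup(I-\{j\})$ with $X_j\subseteq C$. These $n$ sets are affinely independent, so (1) defines a facet.

(b) *Necessity.* Let (1) define a facet, and let $X^0$ be a tight set of minimum weight. It is also lightest among all sets of value $\pi_0$, and its items have positive values. Define

$$(v_j,c_j)=\begin{cases}(\pi_j,\ a_j)&\text{if }j\notin X^0,\\(-\pi_j,\,-a_j)&\text{if }j\in X^0.\end{cases}$$

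An *exchange* is a set $E$ with $v(E)=0$. Every exchange has $c(E)\ge0$. Call it *admissible* if $c(E)\le a_0-a(X^0)$.

The tight sets are the symmetric differences $X^0\triangle E$ with $E$ admissible. Therefore the admissible exchanges span the linear hyperplane $vx=0$. Since $v$ has at least two nonzero entries, every item occurs in every spanning family of this hyperplane.

The two *sides* are $G^+=\{j:v_j>0\}$ and $G^-=\{j:v_j<0\}=X^0$. The second is nonempty because $\pi_0>0$. The first is nonempty because an item of $G^-$ occurs in some exchange.

Apply Lemma 2 to each side, with values $\pi_j$ and costs $c_j$, and call the resulting set the *first layer* of that side. It is nonempty, by (2) with $A=\emptyset$. Remove it and apply the lemma again to obtain the *second layer*. Let $C'$ consist of the four layers and item 1. Then $|C'|\le4\kappa_0+1$.

*Claim.* Every admissible exchange $E$ is a linear combination of admissible exchanges that have at most one item outside $C'$.

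We use lexicographic induction on $(|E-C'|,|E|)$, and may assume that $E-C'$ contains two items $i_1,i_2$.

Suppose first that $E$ is the disjoint union of two nonempty exchanges. Both are admissible, since their costs are nonnegative, and induction applies to them.

Otherwise $E$ contains no item of value zero, and by Lemma 1 it has at most $q$ items on each side. Let $K_1$ be the first layer on the side of $i_1$, and let $K_2$ be the second layer on the side of $i_2$. For $k=1,2$ we have $|E\cap K_k|<q$. By Lemma 2, the part $(E\cap K_k)\cup\{i_k\}$ of $E$ can be replaced by a subset of $K_k$ of equal value and no greater cost.

The two replacements take place in the disjoint sets $K_1\cup\{i_1\}$ and $K_2\cup\{i_2\}$. Making the first, the second, or both gives admissible exchanges $E_1,E_2,E_{12}$, each with fewer items outside $C'$ than $E$. As vectors, $E=E_1+E_2-E_{12}$. The claim follows.

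Choose a basis of $vx=0$ consisting of $n-1$ admissible exchanges, each with at most one item outside $C'$. Each of the $n-|C'|$ outside items occurs in this basis. Hence at most $|C'|-1$ of them occur in more than one member. Add these to $C'$ to obtain $C$, so that

$$|C|\le2|C'|-1\le\kappa .$$

Put $I=X^0-C$, $p=\pi|_C$ and $p_0=\pi(X^0\cap C)$. Since $C$ meets both sides, $0<p_0<p(C)$.

Each $j\notin C$ occurs in exactly one member of the basis, and that member lies in $C\cup\{j\}$. The corresponding tight set gives

$$a_j+w(p_0-\pi_j)\le r\quad\text{if }j\notin I,\qquad w(p_0+\pi_j)-a_j\le r\quad\text{if }j\in I.$$

The other $|C|-1$ members lie in $C$. Together with the empty exchange they show that $\rho^-\le r$. The validity of (1) gives $r<\rho^+$. So we have a seed, and $(\alpha)$ holds.

It remains to prove the inequalities involving $\ell_h$ and $u_h$. Fix $t$ with $w(t)<\infty$. Among the sets $X\subseteq C$ attaining $w(t)$, choose one for which $X\triangle(X^0\cap C)$ is smallest. Put $A=X-X^0$ and $B=(X^0\cap C)-X$. Then $A\subseteq G^+$, $B\subseteq G^-$ and $\pi(A)-\pi(B)=t-p_0$.

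The set $A\cup B$ contains no nonempty exchange $E$. Otherwise $X\triangle E$ would have value $t$, would weigh $w(t)-c(E)\le w(t)$, and would be closer to $X^0\cap C$. By Lemma 1, therefore, $|A|<q$ if $t\le p_0$, and $|B|<q$ if $t>p_0$.

Let $t\le p_0$ and $j\in G^+-C$, and let $K$ be the first layer of $G^+$. Apply Lemma 2 to $A\cap K$ and $j$, and replace the part $A\cap K$ of $X$ by the resulting set. This gives a subset of $C$ of value $t+\pi_j$ and weight at most $w(t)+a_j$. Hence $\ell_{\pi_j}\le a_j$. The same inequality is trivial when $\pi_j=0$.

Let $t>p_0$ and $j\in I$, and let $K$ be the first layer of $G^-$. Lemma 2 gives $B'\subseteq K$ with $\pi(B')=\pi(B\cap K)+\pi_j$ and $a(B')\ge a(B\cap K)+a_j$. The set $(X\cup K)-B'$ lies in $C$, has value $t-\pi_j$, and has weight at most $w(t)-a_j$. Hence $a_j\le u_{\pi_j}$.

(c) *Uniqueness.* Let $h<h'$ and $t=p_0+h'-h$, so that $w(t)>r$. If both values satisfied $(\beta)$, then

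$$a_j\ge\ell_{h'}\ge w(t)-w(p_0-h)>r-w(p_0-h)\ge a_j .$$

If both satisfied $(\gamma)$, then

$$a_j\le u_h\le w(p_0+h')-w(t)<w(p_0+h')-r\le a_j .$$

Neither is possible. ∎

**Example 1.** Let $S,j_1,j_2$ be as in Section 1. Take $C=\{j_1,j_2\}$, $p=(1,1)$, $p_0=1$ and $I=S-C$. Then $\rho^-=\ell_1=u_1=a_{j_1}$ and $\rho^+=a_{j_1}+a_{j_2}$. With $\pi_j=1$ on $I$, conditions $(\alpha)$ and $(\gamma)$ say that $S$ is a minimal cover.

For $\pi_j=0$, condition $(\beta)$ says that $(S-\{j_1\})\cup\{j\}$ is feasible. For $\pi_j=1$, it says that $a_j\ge a_{j_1}$ and that $(S-\{j_1,j_2\})\cup\{j\}$ is feasible. These are Balas's conditions.

**Example 2.** Consider $2x(C)+3x(W)\le3k+5$, where $|C|=4$, $|W|=2k$ and $k\ge2$. The seed with $p=(1,1,1,1)$ and $p_0=2$ has $\rho^-=4$, $\rho^+=6$, $\ell_1=2$ and $u_2=4$. Every $k$-element set $I\subseteq W$ gives $r=5$ and the facet

$$x(C)+2x(I)+x(W-I)\le2k+2 .$$

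This is not a multiple of any lifting $x(S)+\sum_{j\notin S}\pi_jx_j\le|S|-1$ of a cover inequality. For that it would need $2k+3$ coefficients equal to 1, or $k+2$ equal to 2.

**Corollary 1.** *We have $|\mathcal F_q|\le 2^n\,q\kappa\,((q+1)n+1)^{\kappa}$. In particular, $|\mathcal F_q|=O(2^nn^\kappa)$ for fixed $q$, and $|\mathcal F_q|\le2^{n+o(n)}$ for $q=o(n/\log^3n)$.*

**Proof.** There are at most $q\kappa((q+1)n+1)^\kappa$ seeds with $|C|\le\kappa$. By the last assertion of Theorem 1, the seed and $I$ determine the facet. ∎

The next result shows that the seeds must grow at least linearly with $q$.

**Proposition 1.** *Let $q\ge15$, $m=\lfloor q/3\rfloor-2$, $n\ge m+7$ and $k=\lfloor(n-5-m)/2\rfloor$. There is a knapsack polytope in $\mathbf R^n$ with*

$$|\mathcal F_q|\ge\binom{n-5}{m}\binom{n-5-m}{k}.$$

*For fixed $q$ this number is $\Omega(2^nn^{m-1/2})$. Consequently, $\kappa$ cannot be replaced in Theorem 1 by an integer smaller than $m$.*

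**Proof.** Take a set $W$ of $n-5$ items of weight 3, a set $T$ of three items of weight 2, an item $y$ of weight $3m+6$, and an item $z$ of weight $3m-2$. Let $a_0=3k+3m+7$. We show that every partition of $W$ into sets $I,L,O$ with $|I|=k$ and $|L|=m$ gives a facet

$$4x(I)+3x(L)+2x(O)+2x(T)+(3m+6)x_y+(3m-3)x_z\le4k+3m+6. \tag{4}$$

For any set $X$, the left side equals $a(X)+|X\cap I|-|X\cap(O\cup\{z\})|$. A feasible set violating (4) must therefore contain $I$, avoid $O\cup\{z\}$, and have weight exactly $a_0$. Its part in $L\cup T\cup\{y\}$ would weigh $3m+7$. This is impossible, because $a(L\cup T)=a_y=3m+6$ and no item has weight 1. So (4) is valid.

The following sets are feasible and satisfy (4) with equality:

1. $I\cup L\cup T$;
2. $I\cup\{y\}$;
3. $I\cup L$, with two items of $T$ and one item of $O$;
4. $(I-\{i\})\cup\{y\}$, with two items of $T$, for any $i\in I$;
5. $I\cup\{z\}\cup T$, with one item of $L$;
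6. $I\cup\{z\}$, with three items of $L$.

Let a linear function $fx$ be constant on these sets. Type 4 shows that $f$ has a constant value $f_T$ on $T$, and type 5 that it has a constant value $f_L$ on $L$. Types 5 and 6 give $2f_L=3f_T$. Types 1 and 3 give $f_j=f_T$ on $O$, and types 2 and 4 give $f_j=2f_T$ on $I$. Comparing type 1 with types 2 and 5 gives $f_y=mf_L+3f_T$ and $f_z=(m-1)f_L$. Thus $fx$ is a multiple of the left side of (4), and (4) defines a facet.

Distinct partitions give distinct members of $\mathcal F_q$. Finally, if seeds with at most $m-1$ items always sufficed, the proof of Corollary 1 would give $|\mathcal F_q|=O(2^nn^{m-1})$. ∎

## 3. A procedure for generating all facets with coefficients at most $q$

From now on the data are integers. We first show why neither a scan of the strong covers nor direct backtracking is adequate.

**Example 3.** Let $k\ge2$, $a_0=a_1=k+1$ and $a_2=2$, and let there be $2k$ further items of weight 1. Item 2 and any $k$ unit items form a strong cover, so there are at least $\binom{2k}{k}$ strong covers. On the other hand, the only feasible set containing item 1 is $\{1\}$, so every nontrivial facet has $\pi_1=\pi_0$. Hence $\mathcal F_1$ consists of the $2k+1$ inequalities $x_1+x_j\le1$.

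We shall use sequential lifting in the following form [18, 23]. Given a minimal cover $S$, one can compute in polynomial time a facet (1) with nonnegative integer coefficients, $\pi_j=1$ on $S$, and $\pi_0=|S|-1$. Its validity implies that

$$\pi_j\le|D|-1\quad\text{whenever }j\notin S,\ D\subseteq S,\text{ and }(S-D)\cup\{j\}\text{ is feasible}. \tag{5}$$

**Remark.** For every fixed $q$, it is NP-hard to decide whether some member of $\mathcal F_q$ has a positive coefficient on a given variable. Indeed, it is NP-complete to decide whether some $k\ge2$ of the positive integers $s_1,\dots,s_m$ sum to a given $t>0$, where $k$ is part of the input. Take $H>t+\sum_i s_i$, weights $H+s_i$, one more item $e$ of weight 1, and $a_0=kH+t$.

If the answer is no, then $P=P'\times[0,1]$, and no nontrivial facet involves $x_e$. If it is yes, a solution together with $e$ is a minimal cover. Removing two of its large items makes room for any other item, so by (5) it lifts to a member of $\mathcal F_1$.

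Theorem 1 reduces the listing of $\mathcal F_q$ to subset-sum problems. We solve these by a search that may be long, but that keeps producing members of $\mathcal F_q$ while it runs. The next two lemmas supply those members.

**Lemma 3.** *Let $(C,p,p_0)$ be a seed with $1\in C$, and let $V\subseteq C$ satisfy $p(V)>p_0$. If $1\notin V$, there is a set $D\subseteq V$ with $|D|\le q+1$ and $a(D)>a_1$.*

**Proof.** The sets that define $\rho^-$ affinely span the hyperplane $px=p_0$. This hyperplane is not $x_1=0$, since $p_0>0$. So some $T\subseteq C$ contains item 1 and has $p(T)=p_0$ and $a(T)\le\rho^-$.

Now $p(V-T)>p(T-V)\ge p_1$. Hence there is a set $D\subseteq V-T$ with at most $p_1+1$ items and $p(D)>p_1$. The set $(T-\{1\})\cup D$ has value greater than $p_0$, so its weight is at least $\rho^+>a(T)$. ∎

**Lemma 4.** *Let $S$ be a cover. Suppose that either $1\in S$, or $(S-D)\cup\{1\}$ is feasible for some $D\subseteq S$ with $|D|\le q+1$. Then one can find in polynomial time an inequality (1) with coefficients in $\{0,\dots,q\}$ that defines a member of $\mathcal F_q$ and is violated by $S$.*

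**Proof.** Let $S_0$ be the shortest initial segment of $S$ that is a cover. It is a minimal cover with at least two items. Its sequential lifting is violated by $S$.

If $1\in S$, then $1\in S_0$, and removing item 1 and one other item from $S_0$ makes room for any item. Otherwise, removing $D\cap S_0$ makes room for any item. In both cases (5) bounds the coefficients by $q$. ∎

**Theorem 2.** *For integer data, the members of $\mathcal F_q$ can be listed deterministically and without repetition, with delay at most $(qn)^{O(\kappa)}$ times a polynomial in the encoding length of the data. The same bound holds for the time before the first output and after the last. In particular, the delay is polynomial for every fixed $q$.*

**Proof.** Replace $a_j$ by $2^na_j+2^{n-j}$ for $j\in N$, and $a_0$ by $2^na_0+2^n-1$. This preserves the feasible sets and the order of the items, and gives distinct sets distinct weights.

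(a) *Patterns.* A *pattern* consists of a seed with $1\in C$ and $|C|\le\kappa$, together with a number $r'\in[\rho^-,\rho^+)$ chosen among

$$\rho^-,\qquad a_j+w(p_0-h),\qquad w(p_0+h)-a_j\qquad(j\notin C,\ 0\le h\le q). \tag{6}$$

All patterns can be found by inspection within the time allowed for one delay.

Fix a pattern. A value of $\pi_j$ that satisfies $(\beta)$ with $r=r'$ is an *out-coefficient* of the item $j\notin C$. A value that satisfies $(\gamma)$ with $r=r'$ is an *in-coefficient*. By Theorem 1, each is unique if it exists. Discard the pattern if some $j\notin C$ has neither.

Let $I_0$ be the set of items having only an in-coefficient, and let $\Phi$ be the set of those having both. Choose $V\subseteq C$ with $p(V)>p_0$ and $a(V)=\rho^+$. Put

$$B=V\cup I_0,\qquad b=a_0-a(B),\qquad\delta=\rho^+-r'.$$

For $R\subseteq\Phi$, put $I=I_0\cup R$. Form the inequality (1) that has coefficients $p$ on $C$, in-coefficients on $I$, out-coefficients elsewhere, and $\pi_0=p_0+\pi(I)$. The number $r=a_0-a(I)$ lies in $[r',\rho^+)$ exactly when

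$$b<a(R)\le b+\delta. \tag{7}$$

Conditions $(\beta)$ and $(\gamma)$ remain true as $r$ increases. Also, $p$ has at least two positive entries, since the value $p_0$ is attained and $0<p_0<p(C)$. So every solution of (7) gives a member of $\mathcal F_q$.

Conversely, every member arises in this way. Take its seed from Theorem 1, and let $r'$ be the largest number in (6) that does not exceed $r$. Then $(\beta)$ and $(\gamma)$ still hold with $r'$ in place of $r$.

Within one pattern, distinct solutions of (7) give distinct facets. To see this, suppose that some $j\in\Phi$ has in-coefficient and out-coefficient both equal to $h$. Then $h\ge1$, because $u_0=0$, and

$$a_j\ge\ell_h\ge w(p_0+h)-w(p_0)\ge u_h\ge a_j .$$

Thus $a_j+w(p_0)=w(p_0+h)$, which contradicts the distinctness of the weights of sets. So distinct solutions give distinct coefficient vectors. These vectors are not proportional, as they agree on $C$.

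(b) *Solving (7).* We build a decision diagram for the threshold $b$ by the interval method of [1, 4]. Write $\Phi=\{e_1,\dots,e_m\}$, and let $\Sigma_i$ be the set of weights of subsets of $\{e_{i+1},\dots,e_m\}$.

The points of $\Sigma_i$ cut the real line into intervals, closed on the left when bounded below and open on the right. We call them the *cells of level $i$*. For $Y\subseteq\{e_1,\dots,e_i\}$, let $J_i(Y)$ be the cell containing $b-a(Y)$. The cells of level $m$ are $(-\infty,0)$ and $[0,\infty)$. For $i<m$,

$$J_i(Y)=J_{i+1}(Y)\cap\big(J_{i+1}(Y\cup\{e_{i+1}\})+a_{e_{i+1}}\big). \tag{8}$$

If $1\in V$, put $B'=B$. Otherwise take $D$ from Lemma 3 and put $B'=(B-D)\cup\{1\}$. In both cases $1\in B'$, $a(B')\le a(B)$ and $B'\cap\Phi=\emptyset$.

The procedure for the pattern is as follows.

1. Compute $J_0(\emptyset)$ recursively by (8). When $J_i(Y)$ is requested, first look for a stored cell of level $i$ containing $b-a(Y)$. If there is none, compute the cell and store it together with $Y$. If its right endpoint is finite, also store a set $Z\subseteq\{e_{i+1},\dots,e_m\}$ whose weight is that endpoint. Such a set is obtained from the two cells in (8).

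2. Each time a cell is stored with a set $Z$, produce a facet. The set $B\cup Y\cup Z$ is a cover, because $a(Z)>b-a(Y)$. Put $B^*=B'$ if $B'\cup Y\cup Z$ is also a cover, and $B^*=B$ otherwise. In either case Lemma 4 applies to $B^*\cup Y\cup Z$. Produce the facet that it gives.

3. When step 1 is finished, list the solutions of (7) by depth-first search, and produce their facets. A partial choice $Y\subseteq\{e_1,\dots,e_i\}$ extends to a solution if and only if the right endpoint of $J_i(Y)$ is at most $b-a(Y)+\delta$. Enter only those choices that pass this test.

Every cell needed in step 3 has been stored. Indeed, if $b-a(Y)$ lies in a stored cell of level $i<m$, then by (8) the numbers $b-a(Y)$ and $b-a(Y)-a_{e_{i+1}}$ lie in stored cells of level $i+1$. So step 3 takes polynomial time per solution, plus one initial test.

(c) *The number of cells.* Suppose that two distinct cells of the same level, stored with $(Y,Z)$ and $(\tilde Y,\tilde Z)$, produce the same facet in step 2 and use the same set $B^*$. Let (1) be the inequality produced for the first cell, and assume that this cell lies to the left of the second.

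Then $a(Z)\le b-a(\tilde Y)$. Since $a(B^*)\le a(B)$, the set $B^*\cup\tilde Y\cup Z$ is feasible. But $B^*\cup Y\cup Z$ violates (1). It follows that $\pi(\tilde Y)<\pi(Y)$.

Sequential lifting gives inequalities having a coefficient 1, so equal facets have equal vectors $\pi$. The values $\pi(Y)$ lie in $\{0,\dots,qn\}$, and there are at most two choices of $B^*$. Hence each facet is produced by at most $2(qn+1)$ cells of each level. At most one cell of each level has no set $Z$.

Each request in step 1 is either answered by a lookup, or makes at most two further requests and stores a new cell. The recursion has depth at most $n+1$. Lookups take polynomial time in a balanced search tree.

Combining this with (a), we obtain a bound $\tau$, of the form allowed for the delay, with the following property. At any moment at which a pattern has produced $k$ distinct facets, the work spent on that pattern is at most $\tau(k+1)$.

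(d) *The delay.* Process the patterns in turn, and let $Q=(qn)^{O(\kappa)}$ bound their number. Divide each produced inequality by the greatest common divisor of its coefficients. If it has not occurred before, record it in a dictionary and append it to a queue. The cost of this can be included in $\tau$.

By (a), exactly the members of $\mathcal F_q$ enter the queue. By (c), at any moment at which $k$ of them have entered, the total work is at most $Q\tau(k+1)$. Thus, if the computation is still running after $i(Q\tau+1)$ steps, at least $i$ facets have entered the queue.

Release one facet after every $Q\tau+1$ steps, and release the remainder when the computation ends. This gives the stated delay. ∎

The dictionary and the stored cells may occupy exponential space, although for fixed $q$ their size is polynomial in the input and $|\mathcal F_q|$. We do not know whether the exponent in the delay can be made independent of $q$, or whether seeds with $O(q)$ items always suffice.
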